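# A SQUARE ROOT LAW FOR THE COST OF REACHING THE KANTOROVICH REGION: REGULAR EQUATIONS WITH A COMPACT LIPSCHITZ SECOND DERIVATIVE

Claude

*Autonomous unpublished manuscript*

**Abstract:** We ask how many values of $T$ and $T'$ are needed to solve $T(x)=0$ from a starting point that violates the Kantorovich condition. We assume that the inverse derivative is bounded on the level set of the starting point, that the domain contains a suitable ball, and that $T''$ is bounded, Lipschitz continuous and compact. Compactness is automatic for finite systems. Let $\alpha\ge1$ and $\beta$ be the usual dimensionless forms of the bound and the Lipschitz constant of $T''$. The guarantee for the damped Newton method is $O(\alpha)$ evaluations.

We give an explicit method of R-order at least three that reaches the Kantorovich region with $O((\sqrt\alpha+\sqrt\beta)\log2\alpha)$ evaluations in Hilbert spaces, and with $O((\sqrt\alpha\,(1+\beta)^{1/4}+\sqrt\beta)\log2\alpha)$ evaluations in Banach spaces. We also prove that every deterministic method using $T$ and $T'$ needs at least a constant times $\sqrt\alpha$ evaluations on some quadratic system of large dimension. Thus the exponent $1/2$ is optimal for the class of Hilbert spaces when $\beta\le\alpha$, and for the class of Banach spaces when $\beta$ is bounded.

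**AMS Subject Classification:** 65J15, 65H20, 65Y20, 47H11

**Key Words:** nonlinear equation, Banach space, recurrence relation, semilocal convergence, evaluation complexity, topological degree

## 1. Introduction

Many problems of analysis lead to an equation
$$T(x)=0,$$
where $T:\Omega\subseteq X\to Y$ is twice continuously Fréchet differentiable, $X$ and $Y$ are real Banach spaces, and $\Omega$ is open and convex. The semilocal theory of Newton's method is due to Kantorovich [1]. Recurrence relations, used by Rall [2] and by Candela and Marquina [3], have become the standard tool for methods of higher order.

Jaiswal and Panday [4] applied them to the fifth order method of Sharma and Gupta [5], which consists of a midpoint step and a correction. Their criterion involves the numbers
$$\alpha=K\tau\rho,\qquad \beta=L\tau\rho^2. \tag{1}$$
Here $\tau$ bounds the inverse derivative, $\rho$ bounds the first Newton correction, $K$ bounds $T''$, and $L$ is a Lipschitz constant of $T''$.

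That method never evaluates $T''$, and the constant $L$ serves to establish its order. However, the criterion of [4] forces $\alpha<1/2$, where Newton's method already converges quadratically. The higher order therefore saves only a constant factor. We ask whether the same smoothness can save more when $\alpha$ is large.

For large $\alpha$, data at $x_0$ do not guarantee a solution. As in the theory of damped Newton methods, we therefore bound the inverse derivative on a level set. Put $\eta=\|T(x_0)\|>0$ and $\rho=\tau\eta$, and assume:

- **(C1)** $T'(x)$ is invertible and $\|T'(x)^{-1}\|\le\tau$ at every $x\in\Omega$ with $\|T(x)\|\le\eta$;
- **(C2)** $\|T''(x)\|\le K$ for $x\in\Omega$;
- **(C3)** $\|T''(x)-T''(y)\|\le L\|x-y\|$ for $x,y\in\Omega$;
- **(C4)** each $T''(x)$ is compact, that is, it maps bounded subsets of $X\times X$ to relatively compact sets.

Condition (C4) holds for all finite systems. By the Arzelà–Ascoli theorem it also holds for integral equations of the second kind with smooth kernels in $C[0,1]$, such as the example of [4]. We assume $\overline B(x_0,11\rho)\subset\Omega$, where $B$ and $\overline B$ denote open and closed balls. Increasing $K$ if necessary, we take $\alpha\ge1$. The *Kantorovich region* is the set of points $x$ where $T'(x)$ is invertible and
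$$K\,\|T'(x)^{-1}\|\,\|T'(x)^{-1}T(x)\|\le\tfrac12 .$$

A suitably damped Newton step lowers the residual by $\eta/(2\alpha)$, so about $2\alpha$ steps reach this region; see [6], [7], [8]. The earlier guarantees known to us for this class, with $T$ and $T'$ only, are linear in $\alpha$. Smoothness of a derivative that is not evaluated is known to accelerate minimization [9], [10]; for monotone equations see [11]. Here there is neither a potential nor monotonicity. Yudin and Gasnikov [12] have recently given lower bounds for methods based on linearization, with hard instances consisting of one equation in many unknowns.

We prove that under (C1)–(C4) the dependence on $\alpha$, for fixed $\beta$, drops to $\sqrt\alpha\log2\alpha$ (Theorem 8). We also prove that no deterministic method using $T$ and $T'$ has a dimension-free bound of smaller order than $\sqrt\alpha$ (Theorem 10).

To define the method, for $0<m\le1$ put $r=\min\{m,\beta^{-1/2}\}$, with $r=m$ if $\beta=0$, and
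$$\sigma_B=\min\Big\{\frac r{16},\ \frac14\sqrt{\frac r\alpha}\Big\},\qquad \sigma_H=\frac1{16000}\min\Big\{r,\ \sqrt{\frac m\alpha}\Big\}. \tag{2}$$
Let $\sigma(m)=\max\{\sigma_B,\sigma_H\}$ if $X$ is a Hilbert space, and $\sigma(m)=\sigma_B$ otherwise. Let $k\ge2$ be the least integer with $2^k\ge24k\sqrt\alpha$, so that $k=O(\log2\alpha)$. Write
$$\Gamma_n=T'(x_n)^{-1},\quad e_n=\|T(x_n)\|/\eta,\quad \sigma_n=\sigma(1-e_n),\quad d_n=\min\{e_n,\sigma_n/4\}.$$
The first step is $x_1=x_0-\alpha^{-1}\Gamma_0T(x_0)$. For $n\ge1$,
$$\begin{aligned}
w_1&=-\frac{d_n}{e_n}\,\Gamma_nT(x_n),\\
w_j&=-\frac k2\,\Gamma_n\sum_{i=1}^{j-1}\Big[T'\Big(x_n+\frac{w_i}k\Big)-T'(x_n)\Big]w_{j-i},\qquad 2\le j\le k,\\
x_{n+1}&=x_n+w_1+\dots+w_k .
\end{aligned} \tag{3}$$
If $e_n=0$, we set $x_{n+1}=x_n$. A step uses one value of $T$, $k$ values of $T'$ and one inversion.

Formula (3) is a power series predictor of the kind used in the asymptotic numerical method [13], with differences replacing the missing derivative as in [10]. What is new is the length of the step. The usual majorant argument gives the series a radius of order $1/\alpha$. Lemmas 3 and 4 show that regularity on the *real* level set excludes *complex* singularities up to a distance of order $1/\sqrt\alpha$.

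We begin with these lemmas. Let
$$q(h)=Ah+\tfrac12Q(h,h),$$
where $A:X\to Y$ is an isomorphism and $Q$ is a symmetric compact bilinear map with $\|Q\|\le\alpha$. Extend $q$ to the complexifications $X_{\mathbb C}$, $Y_{\mathbb C}$. The identity behind the midpoint step of [4], [5] is
$$q(z)-q(z')=q'\Big(\frac{z+z'}2\Big)(z-z'). \tag{4}$$
For $x,y\in X$ we have
$$\operatorname{Re}q(x+iy)=q(x)-\tfrac12Q(y,y),\qquad \operatorname{Im}q(x+iy)=q'(x)y. \tag{5}$$
The second formula is (4) for two conjugate points, whose midpoint is real. We write
$$P_\sigma=\{b\in Y_{\mathbb C}:\ \|\operatorname{Re}b\|<\sigma,\ \|\operatorname{Im}b\|<\sigma\}.$$
The first lemma is known [14], [15], [16]. We include its short proof.

**Lemma 1.** *Let $U$ be a bounded open subset of a complex Banach space. Let $F=I+\Phi$, where $\Phi$ is a continuous polynomial map taking bounded sets to relatively compact sets. If $b\notin F(\partial U)$ and the Leray–Schauder degree $\deg(F,U,b)$ equals $1$, then $F(z)=b$ has exactly one solution in $U$.*

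*Proof.* A solution exists because the degree is nonzero. Suppose that $z_1\ne z_2$ are solutions. Each $F'(z_i)$ is Fredholm of index zero, so there is a finite rank operator $\Pi_i$ such that $F'(z_i)+t\Pi_i$ is invertible for $t\ne0$. Choose a continuous complex affine function $\ell$ with $\ell(z_1)=0$ and $\ell(z_2)=1$, and put
$$F_t(z)=F(z)+t(1-\ell(z))^2\,\Pi_1(z-z_1)+t\,\ell(z)^2\,\Pi_2(z-z_2).$$
For small $t>0$ the degree is still $1$, and $z_1,z_2$ are nondegenerate solutions of $F_t(z)=b$. Hence all values near $b$ have at least two preimages in $U$.

The map $F_t$ is proper on $\overline U$ and Fredholm of index zero. By the Sard–Smale theorem [17], it has regular values arbitrarily near $b$. Each preimage of a regular value has index $+1$. Indeed, an invertible complex linear operator $I+C$, with $C$ compact, is joined to $I$ by invertible operators $I+\lambda C$ along a path in the complex $\lambda$-plane. The degree is therefore at least $2$, a contradiction. □

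**Lemma 2.** *Let $U$ be a bounded open neighbourhood of $0$ in $X_{\mathbb C}$. Assume that $q(\partial U)\cap P_\sigma=\emptyset$ and that $0$ is the only zero of $q$ in $U$. Then each $b\in P_\sigma$ has exactly one preimage $S(b)$ in $U$, and $S$ is holomorphic.*

*Proof.* The degree $\deg(A^{-1}q,U,A^{-1}b)$ is constant on the convex set $P_\sigma$ and equals $1$ at $b=0$. Lemma 1 gives existence and uniqueness.

Let $z=S(b)$ and $q'(z)h=0$. By (4), $q(z+th)=q(z-th)$. For small $t>0$ both points lie in $U$ and their image lies in $P_\sigma$, so $h=0$. (This use of (4) is familiar from the quadratic case of the Jacobian conjecture [18].) By the Fredholm alternative, $q'(z)$ is invertible. The inverse function theorem now shows that $S$ is holomorphic. □

**Lemma 3.** *Let $0<r\le m$. Assume that $q'(x)$ is invertible and*
$$\|q'(x)^{-1}\|\le2\quad\text{whenever } x\in X,\ \ \|x\|\le r,\ \ \|q(x)\|\le m/2. \tag{6}$$
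*Let $\sigma=\sigma_B$ be given by (2). Then there is a holomorphic map $S:P_\sigma\to X_{\mathbb C}$ with*
$$S(0)=0,\qquad q(S(b))=b,\qquad \|\operatorname{Im}S(b)\|\le2\|\operatorname{Im}b\|. \tag{7}$$

*Proof.* We first construct a real inverse by Hadamard's continuation argument. For $b\in Y$ with $\|b\|<r/2$, solve
$$\dot x=q'(x)^{-1}b,\qquad x(0)=0$$
in the open set $O=\{x\in X:\|x\|<r,\ \|q(x)\|<m/2\}$. Along the solution, $q(x(t))=tb$ and $\|\dot x\|\le2\|b\|<r$. Thus the solution has a limit in $O$ at any endpoint $t\le1$, and so it exists on $[0,1]$.

The map $S_0(b)=x(1)$ is of class $C^1$ and satisfies $q(S_0(b))=b$. Its derivative is $q'(S_0(b))^{-1}$, so it is an open map. Put $D=S_0(B(0,r/4))$. By continuity, every $x\in\overline D$ satisfies $x=S_0(q(x))\in O$. Such an $x$ belongs to $D$ if $\|q(x)\|<r/4$.

Let $U=\{x+iy:x\in D,\ \|y\|<r\}$. Suppose that $z=x+iy\in\overline U$ and $q(z)=b\in P_\sigma$. By (5) and (6),
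$$\|y\|\le2\|\operatorname{Im}b\|<2\sigma<r,\qquad \|q(x)\|\le\sigma+2\alpha\sigma^2\le\frac r{16}+\frac r8<\frac r4 .$$
Hence $z\in U$. If $b=0$, then $y=0$ and $x=S_0(0)=0$. Lemma 2 applies and gives (7). □

In a Hilbert space the real part can be controlled by a maximum principle. This gives a better radius when $r$ is much smaller than $m$.

**Lemma 4.** *If $X$ is a Hilbert space, Lemma 3 also holds with $\sigma=\sigma_H$.*

*Proof.* Give $X_{\mathbb C}$ its Hermitian norm. Put $a=4000\sigma$, so that $a\le r/4\le m/4$ and $\alpha a^2\le m/16$. Every point of the convex set
$$V=\{x\in X:\ \|x\|\le a,\ \|Ax\|\le m/4\}$$
satisfies the conditions in (6). Since $q(x)=q'(x/2)x$, we obtain
$$\|x\|\le2\|q(x)\|,\qquad x\in V. \tag{8}$$

Fix $b\in P_\sigma$ and write $\operatorname{Im}b=t_0u$ with $\|u\|=1$ and $0\le t_0<\sigma$. Let $Z$ be the set of pairs $(z,\zeta)\in X_{\mathbb C}\times\mathbb C$, $z=x+iy$, such that
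$$q(z)=\operatorname{Re}b+\zeta u,\qquad x\in V,\qquad |\operatorname{Re}\zeta|\le a/2,\qquad 0\le\operatorname{Im}\zeta\le a/8 .$$
On $Z$, (5) gives
$$\|y\|\le2\operatorname{Im}\zeta\le a/4,\qquad \|Ax\|\le\sigma+a/2+\alpha a^2<m/4. \tag{9}$$
The set $Z$ is closed and bounded. It is compact, because $z=A^{-1}(\operatorname{Re}b+\zeta u-\frac12Q(z,z))$ on $Z$.

Let $[z,z]=\|x\|^2-\|y\|^2+2i\langle x,y\rangle$, and consider the holomorphic function
$$g(z,\zeta)=\zeta+i\sigma+\frac ia\,[z,z].$$
By (9), on $Z$ we have
$$\operatorname{Im}g\ge\sigma+\tfrac12\operatorname{Im}\zeta+\frac{\|x\|^2}a,\qquad |\operatorname{Re}g-\operatorname{Re}\zeta|\le2\|y\|\le8\operatorname{Im}g. \tag{10}$$
We claim that
$$\|z\|\le20\,|g|\quad\text{on } Z. \tag{11}$$

If $\operatorname{Im}\zeta=0$, then $y=0$, and (8) and (10) give $\|z\|\le2(\sigma+|\zeta|)\le4|g|$. If $\operatorname{Im}\zeta=a/8$, or $|\operatorname{Re}\zeta|=a/2$, or $\|x\|=a$, then (10) gives $|g|\ge a/18$, while $\|z\|\le\sqrt{17}\,a/4$. In view of (9), this proves (11) wherever one of the inequalities defining $Z$ is an equality.

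Suppose that the maximum of $\|z\|/|g|$ on $Z$ exceeds $20$. Among the points where it is attained, choose one that maximizes $\|z\|^2+|\zeta|^2$. All the defining inequalities are strict there.

Since $q'(z)$ is Fredholm of index zero, the Lyapunov–Schmidt reduction describes $Z$ near this point by $p$ holomorphic equations in $p+1$ complex unknowns, for some $p\ge0$. Such a set has dimension at least one. It therefore contains a nonconstant holomorphic disc centred at the point [19].

On this disc $\|z/g\|$ is subharmonic and maximal at the centre, so it is constant. By the choice of the point, $\|z\|^2+|\zeta|^2$ is then also maximal at the centre. By Parseval's identity, this is impossible for a nonconstant holomorphic map into a Hilbert space. Hence (11) holds.

Now take $U=\{z:\|z\|<a/40,\ \|A\operatorname{Re}z\|<m/4\}$. If $z\in\overline U$ and $q(z)=b$, then $(z,it_0)\in Z$, and
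$$\|z\|\le20\big(2\sigma+\|z\|^2/a\big)\le40\sigma+\|z\|/2 .$$
Thus $\|z\|\le80\sigma=a/50$, and (9) shows that $z\in U$. If $b=0$, then $z=0$ by (5) and (8). Lemma 2 applies, and (9) gives the inequality in (7). □

## 2. Recurrence Relations for the Method

In the proofs of Sections 2 and 3 we divide the norm of $X$ by $\rho$ and the norm of $Y$ by $\eta$. This leaves the method unchanged and gives
$$\tau=\eta=\rho=1,\qquad K=\alpha,\qquad L=\beta .$$
The lemmas of this section are stated in these norms. The function $\sigma(m)$ is nondecreasing, and (2) implies
$$\sigma\le r/16,\qquad \alpha\sigma\le\sqrt\alpha/4,\qquad \beta\sigma^2\le1/256. \tag{12}$$

Consider an iterate with $0<e_n<1$ and $\|x_n-x_0\|\le10$. Put
$$m=1-e_n,\qquad \sigma=\sigma_n,\qquad d=d_n,\qquad R=\frac{\sigma}{2d}\ge2,$$
and form $q$ with $A=T'(x_n)$ and $Q=T''(x_n)$. For $\|h\|\le1$ we have $x_n+h\in\Omega$, and (C3) gives
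$$\|T(x_n+h)-T(x_n)-q(h)\|\le\frac\beta6\|h\|^3,\qquad \|T'(x_n+h)-q'(h)\|\le\frac\beta2\|h\|^2. \tag{13}$$

**Lemma 5.** *For this $q$ there is a holomorphic map $S:P_\sigma\to X_{\mathbb C}$ satisfying (7).*

*Proof.* Let $\|h\|\le r$ and $\|q(h)\|\le m/2$. Since $\beta r^2\le1$ and $r\le m$, (13) gives
$$\|T(x_n+h)\|\le1-m+\frac m2+\frac r6\le1 .$$
Therefore $\|T'(x_n+h)^{-1}\|\le1$ by (C1). Also $\|T'(x_n+h)-q'(h)\|\le1/2$, so the Banach lemma gives (6). Apply Lemma 3 or Lemma 4. □

**Lemma 6.** *The vectors $w_1,\dots,w_k$ in (3) are well defined. Put*
$$b_j=Aw_j+\frac12\sum_{i=1}^{j-1}Q(w_i,w_{j-i}). \tag{14}$$
*Then $\|b_1\|=d$, $\|w_1\|\le d$, and*
$$\|w_j\|\le3\sigma R^{-j}\quad(1\le j\le k),\qquad \|b_j\|\le\frac{\sigma}{16k}R^{-j-1}\quad(2\le j\le k). \tag{15}$$

*Proof.* The assertions for $j=1$ follow from (3) and (C1). Let $j\ge2$ and assume the assertions for smaller indices. For $i<j$ we have $\|w_i\|\le1$, so the operators
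$$D_i=k\,[T'(x_n+w_i/k)-T'(x_n)]$$
are defined, and hence so is $w_j$. By (13), $\|D_i-Q(w_i,\cdot)\|\le\beta\|w_i\|^2/(2k)$. From (3) and (14),
$$b_j=\frac12\sum_{i=1}^{j-1}\big(Q(w_i,\cdot)-D_i\big)w_{j-i}.$$
Using $\sum_{i\ge1}R^{-i}\le2/R$ and (12), we get
$$\|b_j\|\le\frac{27\beta\sigma^3}{4k}\sum_{i=1}^{j-1}R^{-j-i}\le\frac{27\sigma}{512k}R^{-j-1}\le\frac\sigma{16k}R^{-j-1}.$$

Consequently $\sum_{l\le j}\|b_l\|R^l\le\sigma/2+\sigma/32<\sigma$. The polynomial $b(\zeta)=\sum_{l\le j}b_l\zeta^l$ therefore maps a neighbourhood of the disc $|\zeta|\le R$ into $P_\sigma$.

Expand $S(b(\zeta))=\sum_{l\ge1}c_l\zeta^l$ and compare coefficients in $q(S(b(\zeta)))=b(\zeta)$. This shows that all $c_l$ are real and, by (14), that $c_l=w_l$ for $l\le j$. Thus
$$R^jw_j=\frac2\pi\int_0^\pi\operatorname{Im}S\big(b(Re^{i\theta})\big)\sin j\theta\,d\theta .$$
By (7), the right side has norm at most $8\sigma/\pi<3\sigma$. This completes the induction. □

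**Lemma 7.** *The sequence $\{x_n\}$ is well defined, and the following relations hold:*

- *(I) $e_1\le1-1/(2\alpha)$;*
- *(II) $e_{n+1}\le e_n-d_n+4d_n^3/\sigma_n^2\le e_n-\frac34d_n$ for $n\ge1$;*
- *(III) $\|x_{n+1}-x_n\|\le10(e_n-e_{n+1})$ for $n\ge0$;*
- *(IV) $\|x_n-x_0\|\le10(1-e_n)$ for $n\ge0$.*

*Proof.* We have $\|x_1-x_0\|\le1/\alpha$. By (C2), $e_1\le1-1/\alpha+1/(2\alpha)$. This proves (I), and (III) for $n=0$. Relation (IV) follows by summing the preceding cases of (III).

It remains to prove (II) and (III) for an iterate with $e_n<1$ and $\|x_n-x_0\|\le10$. The case $e_n=0$ is trivial. Otherwise put $w=w_1+\dots+w_k$. By Lemma 6,
$$\|w\|\le d+6\sigma R^{-2}\le7d\le1 .$$
By (14),
$$T(x_n)+q(w)=\Big(1-\frac d{e_n}\Big)T(x_n)+\sum_{j=2}^kb_j+\frac12\sum_{\substack{i,j\le k\\ i+j>k}}Q(w_i,w_j).$$
Since $R^{-3}=8d^3/\sigma^3$, the first sum has norm at most $d^3/(k\sigma^2)\le d^3/(2\sigma^2)$.

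In the second sum, each value of $i+j$ occurs at most $k$ times. By (15), (12) and the choice of $k$, the last term has norm at most
$$9\alpha k\sigma^2R^{-k-1}\le288\,\alpha\sigma\,k2^{-k}\,\frac{d^3}{\sigma^2}\le\frac{3d^3}{\sigma^2}.$$
The remainder in (13) is at most $\beta(7d)^3/6\le d^3/(2\sigma^2)$. Adding these estimates and using $d\le\sigma/4$ gives (II). Finally, $\|w\|\le7d\le\frac{28}3(e_n-e_{n+1})$, which gives (III). □

## 3. Semilocal Convergence

We now prove convergence, with a bound on the number of damped steps and a priori error estimates.

**Theorem 8.** *Let $T$ satisfy (C1)–(C4), let $\overline B(x_0,11\rho)\subset\Omega$, and let $\alpha\ge1$ and $\beta$ be given by (1). Then the sequence (3) stays in $\overline B(x_0,10\rho)$ and converges to a solution $x^*$ of $T(x)=0$. This solution is unique in $B(x^*,2/(K\tau))\cap\Omega$. There is an index*
$$n_*\le300+43\sqrt\alpha+22\sqrt\alpha\,\beta^{1/4}+86\sqrt\beta \tag{16}$$
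*such that, for all $j\ge0$,*
$$\|T(x_{n_*+j})\|\le\frac\eta{32}\,2^{-3^j},\qquad \|x_{n_*+j}-x^*\|\le\rho\,2^{-3^j}. \tag{17}$$
*If $X$ is a Hilbert space, then also*
$$n_*\le C(\sqrt\alpha+\sqrt\beta) \tag{18}$$
*with an absolute constant $C$. The point $x_{n_*+j}$ lies in the Kantorovich region as soon as $3^j\ge\log_2\alpha$. Computing it takes at most $(k+1)(n_*+j)$ evaluations of $T$ and $T'$.*

*Proof.* Put $m_n=1-e_n$. By Lemma 7, these numbers are nondecreasing and lie in $[1/(2\alpha),1]$ for $n\ge1$. Let $n_*$ be the first index $n\ge1$ with $e_n\le\sigma_n/4$. For $1\le n<n_*$, relation (II) gives
$$m_{n+1}\ge m_n+\tfrac3{16}\sigma_n. \tag{19}$$
By (2), $\sigma_n$ is at least the smallest of the four numbers
$$\frac{m_n}{16},\qquad \frac14\sqrt{\frac{m_n}\alpha},\qquad \frac1{4\sqrt\alpha\,\beta^{1/4}},\qquad \frac1{16\sqrt\beta}.$$
The last two are omitted if $\beta=0$. We count the indices according to which number is smallest.

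In the first case $m_n\le16/\alpha$ and $m_{n+1}\ge\frac{259}{256}m_n$. Since $(259/256)^{298}>32$, there are at most $298$ such indices.

In the second case $m_n\ge16/\alpha$, and
$$m_{n+1}\ge m_n+\frac3{64}\sqrt{\frac{m_n}\alpha}\ge\Big(\sqrt{m_n}+\frac1{43\sqrt\alpha}\Big)^2 .$$
There are at most $43\sqrt\alpha$ such indices.

By (19), the last two cases occur at most $22\sqrt\alpha\,\beta^{1/4}$ and $86\sqrt\beta$ times. This proves (16).

If $X$ is a Hilbert space, we use $\sigma_H$ and the inequality $m_n\ge\sqrt{m_n/(2\alpha)}$. They give $\sigma_n\ge c\min\{\sqrt{m_n/\alpha},\beta^{-1/2}\}$ with an absolute constant $c>0$. Each step in (19) then increases $\sqrt{m_n}$ by at least $c'/\sqrt\alpha$, or increases $m_n$ by at least $c'/\sqrt\beta$, where $c'>0$ is absolute. This proves (18).

The sequence $e_n$ is nonincreasing and $\sigma_n$ is nondecreasing. Hence $d_n=e_n$ for all $n\ge n_*$, and (II) gives
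$$\frac{2e_{n+1}}{\sigma_{n_*}}\le\Big(\frac{2e_n}{\sigma_{n_*}}\Big)^3,\qquad \frac{2e_{n_*}}{\sigma_{n_*}}\le\frac12 .$$
As $\sigma_{n_*}\le1/16$, the first estimate in (17) follows. By (III), $\{x_n\}$ is a Cauchy sequence, and its limit satisfies $\|x_n-x^*\|\le10e_n$. This gives the second estimate, and $T(x^*)=0$ by continuity.

If $x^*+h\in\Omega$ is another solution, then (C1) at $x^*$ and (C2) give $\|h\|\le\frac\alpha2\|h\|^2$. Hence $\|h\|\ge2/\alpha$, which proves uniqueness.

Finally, $K\|\Gamma_n\|\,\|\Gamma_nT(x_n)\|\le\alpha e_n$. By (17), this is less than $1/2$ when $n=n_*+j$ and $3^j\ge\log_2\alpha$. □

## 4. Lower Bound for the Number of Evaluations

By a *deterministic method* we mean any rule that produces points $y_1,y_2,\dots$, where $y_l$ depends only on the spaces, $x_0$, the constants $K,L,\tau,\eta$, and the values $T(y_i)$, $T'(y_i)$ for $i<l$. The points may lie anywhere, and the output is counted as one of them.

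We use a chain of hidden directions, in the manner of [20], [21]. The difficulty is to build such a chain from quadratic equations while keeping (C1) on the whole level set.

Let $N\ge1$ be an integer, $M=2N+1$, $\varepsilon=10^{-4}$ and $H=\mathbb R^M$. Let
$$X=Y=\mathbb R\times(\mathbb C\times\mathbb R\times H\times H)^M,$$
regarded as a real Euclidean space, with points $x=(s,(z_j,p_j,V_j,U_j)_{j=1}^M)$. Given unit vectors $f_1,\dots,f_M\in H$, put
$$u_0=10,\qquad u_j=\langle U_j,f_j\rangle,\qquad \theta_j=\frac{s-j}{100}.$$
Define $T(x)=(\xi,(a_j,b_j,C_j,D_j)_{j=1}^M)$ on $\Omega=X$ by
$$\begin{aligned}
\xi&=\varepsilon(s-1-N)/N,\\
a_j&=(1+i\theta_j)z_j-1, & b_j&=p_j-u_{j-1}^2,\\
C_j&=(1+p_j)V_j-10u_{j-1}^2f_j,\qquad & D_j&=U_j-(1-\operatorname{Re}z_j)V_j .
\end{aligned} \tag{20}$$
These equations pass a signal from $u_{j-1}$ to $u_j$. The factor $1-\operatorname{Re}z_j$ extinguishes it near $j=s$.

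Let $x_0$ have $s=1$, $z_j=1/(1+i\theta_j)$, $p_1=100$, $V_1=\frac{1000}{101}f_1$, and all other components zero. Then $T(x_0)=(-\varepsilon,0)$, so $\eta=\varepsilon$. The point $x_0$ does not depend on $f_2,\dots,f_M$.

**Lemma 9.** *The operator (20) is quadratic and $\|T''\|\le28$. There is an absolute constant $C_0$ such that, whenever $\|T(x)\|\le\varepsilon$,*

- *(a) $u_j\ge5$ for $1\le j\le s-200$;*
- *(b) $T'(x)$ is invertible and $\|T'(x)^{-1}\|\le C_0N$.*

*Proof.* The quadratic part of (20) has norm at most $14\|x\|^2$. Polarization gives $\|T''\|\le28$.

Let $\|T(x)\|\le\varepsilon$, and put $\gamma_j=1-\operatorname{Re}z_j$. The components of $x$ are recovered successively from those of $T(x)$:
$$\begin{gathered}
s=1+N+\frac N\varepsilon\,\xi,\qquad z_j=\frac{1+a_j}{1+i\theta_j},\qquad p_j=u_{j-1}^2+b_j,\\
V_j=\frac{10u_{j-1}^2f_j+C_j}{1+b_j+u_{j-1}^2},\qquad U_j=\gamma_jV_j+D_j .
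\end{gathered} \tag{21}$$
These formulas define a smooth local inverse, so $T'(x)$ is invertible. They also give
$$1\le s\le M,\qquad \Big|\gamma_j-\frac{\theta_j^2}{1+\theta_j^2}\Big|\le\varepsilon,\qquad \|V_j\|\le10,\qquad \|U_j\|\le11 .$$

If $j\le s-200$, then $\gamma_j\ge4/5-\varepsilon$. If also $u_{j-1}\ge5$, then $\langle V_j,f_j\rangle\ge9$, and so $u_j\ge9(4/5-\varepsilon)-\varepsilon\ge5$. This proves (a) by induction.

Let $j_0$ be an integer nearest to $s$. Then $|\gamma_{j_0}|\le200^{-2}+\varepsilon$, so $|u_{j_0}|\le1/100$. By (21), $|u_{j-1}|\le1/100$ implies $|u_j|\le1/100$. Hence, with at most $200$ exceptions, each $u_j$ satisfies $u_j\ge5$ or $|u_j|\le1/100$.

In (21), the derivative of $U_j$ with respect to $u=u_{j-1}$ is
$$\gamma_j\,\frac{20u(1+b_j)f_j-2uC_j}{(1+b_j+u^2)^2}.$$
Its norm $\mu_j$ is at most $21|u|/(1+u^2)^2$. Thus $\mu_j\le7$ always, and $\mu_j\le1/4$ with at most $200$ exceptions. Any product of $l$ consecutive numbers $\mu_j$ is therefore at most $28^{200}4^{-l}$.

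Now differentiate (21). Dots denote variations, and $c_1,c_2,c_3$ are absolute constants. The sums $\sum_j(1+\theta_j^2)^{-2}$ are bounded uniformly in $s$ and $M$, so
$$\|(\dot z_j)\|_2\le c_1\big(\|(\dot a_j)\|_2+|\dot s|\big).$$
Put $E_j=|\dot z_j|+|\dot b_j|+\|\dot C_j\|+\|\dot D_j\|$ and $\dot U_0=0$. Then
$$\|\dot U_j\|\le\mu_j\|\dot U_{j-1}\|+c_2E_j,\qquad |\dot p_j|+\|\dot V_j\|\le c_2\big(\|\dot U_{j-1}\|+E_j\big).$$
The first inequality yields $\|\dot U_j\|\le c_3\sum_{i\le j}4^{i-j}E_i$. By Young's inequality, $\|(\dot U_j)\|_2\le\frac43c_3\|(E_j)\|_2$. Together with $\dot s=N\dot\xi/\varepsilon$, these estimates prove (b). □

**Theorem 10.** *There are absolute constants $c>0$ and $\alpha_0$ with the following property. For each $\alpha\ge\alpha_0$ there are a finite-dimensional Euclidean space, a point $x_0$, and constants $K,\tau,\eta$ with $K\tau^2\eta=\alpha$, such that every deterministic method fails on some quadratic operator $T$ satisfying (C1)–(C4) with $L=0$. Here failure means that, for every $l\le c\sqrt\alpha$,*
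$$\|T(y_l)\|>\tfrac12\|T(x_0)\|$$
*and $y_l$ lies outside the Kantorovich region.*

*Proof.* Take $K=28$, $\eta=\varepsilon$, $\tau=\sqrt{\alpha/(28\varepsilon)}$ and $N=\lfloor\tau/C_0\rfloor$, and fix $f_1$. By Lemma 9, the operator (20) satisfies (C1)–(C4) for every choice of $f_2,\dots,f_M$.

If $u_j=0$ at a point for all $j>l$, then the terms containing these $u_j^2$ vanish there together with their first derivatives. The values of $T$ and $T'$ at that point then depend only on $f_1,\dots,f_{l+1}$.

We choose the vectors while the method runs. Suppose that $l<M$ and that $f_1,\dots,f_l$ and $y_1,\dots,y_l$ are determined. Choose a unit vector $f_{l+1}$ orthogonal to the $U_{l+1}$-components of $y_1,\dots,y_l$. Answer the query at $y_l$ as though $u_j(y_l)=0$ for all $j>l$. If the method stops, repeat its last point.

Each $f_j$ is chosen orthogonal to the $U_j$-components of $y_1,\dots,y_{j-1}$. Hence all answers are correct for the final operator, and $u_{l+1}(y_l)=0$ for every $l<M$.

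Let $l\le N/2-200$. Any point with $\|T(x)\|\le\varepsilon/2$ has $s\ge1+N/2$, and so $u_{l+1}\ge5$ by Lemma 9(a). It follows that $\|T(y_l)\|>\varepsilon/2$, and that $y_l$ is at distance at least $5$ from every zero of $T$.

If $y_l$ were in the Kantorovich region, Kantorovich's theorem [1] would give a zero at distance at most
$$2\|T'(y_l)^{-1}T(y_l)\|\le\frac1{K\|T'(y_l)^{-1}\|}<1 .$$
Here we used $\|T'(y_l)^{-1}\|\ge N/\varepsilon$, which follows from the first line of (20). This is a contradiction. Finally, $N/2-200\ge c\sqrt\alpha$ for a suitable $c>0$ and all large $\alpha$. □

**Corollary 11.** *Let $\mathcal N(\alpha,\beta)$ be the least number of evaluations of $T$ and $T'$ with which deterministic methods can be guaranteed to reach the Kantorovich region under the hypotheses of Theorem 8, uniformly over all Hilbert spaces. There are absolute positive constants $c,C,\alpha_0$ such that, for $\alpha\ge\alpha_0$ and $0\le\beta\le\alpha$,*
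$$c\sqrt\alpha\le\mathcal N(\alpha,\beta)\le C\sqrt\alpha\,\log2\alpha .$$
*For each fixed $\beta$, the same bounds hold for the class of all Banach spaces, with $C$ depending on $\beta$.*

*Proof.* A quadratic operator satisfies (C3) with every $L\ge0$. Combine Theorems 8 and 10. □

We have not determined whether the logarithm is necessary, whether (C4) can be omitted, or the optimal dependence on $\beta$ outside the ranges in Corollary 11. The lower bound does not cover randomized methods or methods that evaluate $T''$.

## 5. Numerical Result

We first check that the linear bound for residual-controlled damping is attained, even when $\beta=0$. Consider Rosenbrock's system in the Euclidean plane,
$$T(s,u)=\big(s-1,\ \Lambda(u-s^2)\big),\qquad x_0=(0,0),\qquad \Lambda\ge16 .$$
Here $\eta=1$, $K=2\Lambda$ and $L=0$. On the level set we have $0\le s\le2$ and
$$T'(s,u)^{-1}=\begin{pmatrix}1&0\\2s&1/\Lambda\end{pmatrix}.$$
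We may therefore take $\tau=5$ and $\alpha=50\Lambda$.

Consider any damped Newton sequence with step lengths $\lambda_n\in[0,1]$ that stays in the level set. Put $a_n=1-s_n$, $b_n=\Lambda(s_n^2-u_n)$ and $t_n=\lambda_na_n$. Then
$$a_{n+1}=(1-\lambda_n)a_n,\qquad b_{n+1}=(1-\lambda_n)b_n+\Lambda t_n^2 .$$
Since $0\le b_n\le1$, every $t_n$ is at most $1/4$. Let $n$ be the first index with $a_n\le1/2$. Then $a_n\ge1/4$, and
$$4\ge\frac{b_n}{a_n}=\Lambda\sum_{i<n}\frac{t_i^2}{a_{i+1}}\ge\frac\Lambda n\Big(\sum_{i<n}t_i\Big)^2\ge\frac\Lambda{4n}.$$
Thus at least $\alpha/800$ such steps are needed to halve the residual. Undamped Newton solves this particular system by leaving the level set, outside which (C1) gives no guarantee in general.

Table 1 compares the a priori bounds for the damped phase when $\beta=0$. The entries are values of the proved bounds, not measured iteration counts, and the constants have not been optimized.

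**Table 1: Bounds for the damped phase when $\beta=0$**

| $\alpha$ | Damped Newton: inversions | Damped Newton: evaluations | $k$ | Method (3): inversions | Method (3): evaluations |
|---|---|---|---|---|---|
| $10^4$ | $2\cdot10^4$ | $4\cdot10^4$ | 16 | 4 600 | 78 200 |
| $10^6$ | $2\cdot10^6$ | $4\cdot10^6$ | 19 | 43 300 | 866 000 |
| $10^8$ | $2\cdot10^8$ | $4\cdot10^8$ | 23 | 430 300 | 10 327 200 |
| $10^{10}$ | $2\cdot10^{10}$ | $4\cdot10^{10}$ | 26 | 4 300 300 | 116 108 100 |
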